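# A ONE-SWEEP PROOF OF THE MAX-FLOW COMPUTATION OF A TEST STATISTIC FOR RANDOM TREES

Claude

*Autonomous unpublished manuscript*

Two samples of rooted trees can be compared through the largest difference between their mean distances to a third tree. Busch et al. [*Ann. Appl. Stat.* **3** (2009) 542–563] proved that this supremum over exponentially many trees reduces to a max-flow problem, and is therefore computable in polynomial time. We give a short proof that uses no theorem on graph representability, network flows or linear programming. One greedy sweep from the leaves to the root produces a flow and a cut of the same value, so both are optimal. The sweep never reroutes flow and makes at most one augmentation per node on average. Keeping a single number at each node gives the statistic in linear time.

*Key words and phrases.* Random trees, hypothesis testing, context trees, maximum flow, greedy algorithm.

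**1. Introduction.** A protein sequence can be summarized by the context tree of a variable length Markov chain fitted to it. Two protein families then give two samples of trees, and one may ask whether these have the same law. Balding et al. (2009) introduced a test for this question, known as the BFFS test. Its statistic $W$ is a supremum over all trees. Since critical values are found by permuting the data, $W$ has to be evaluated many times.

Busch et al. (2009, Section 4) made the test practical with a theorem in three parts. First, the search over trees can be replaced by a penalized search over arbitrary sets of nodes. Second, the penalized cost is, up to a constant, the capacity of a cut in a network. Third, an optimal cut, and with it $W$, is obtained from a maximum flow in polynomial time. Their argument follows Greig, Porteous and Seheult (1989) and calls on the representability theorem of Kolmogorov and Zabih (2004). The third part rests on general flow theory, that is, on the max-flow min-cut theorem [Ford and Fulkerson (1956)] and on a polynomial algorithm such as that of Edmonds and Karp (1972).

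We prove all three parts from the definitions. The first two take a few lines each. The depth of the theorem lies in the third, and there we use a feature of this particular network: two branches of a tree are either nested or disjoint. If sons are served before their fathers, no decision ever has to be undone, and the branches that become saturated mark out an optimal cut.

Several earlier ideas are close to this one. The network is a case of the maximal closure construction of Picard (1976), which avoids the representability theorem but still needs general flow theory. The optimization of an additive weight over rooted subtrees by a recursion from the leaves is classical; the closest reference is Magnanti and Wolsey (1995, Section 4.1), who treat it by dynamic programming and linear programming duality. Similar recursions prune classification trees [Breiman et al. (1984)] and select context trees [see Paulichen and Freguglia (2026)]. Greedy solutions of transportation problems go back to Hoffman (1963); see also Adler, Hoffman and Shamir (1993). Our sweep is a rule of that kind. We claim neither the recursion (9) below nor the greedy principle as new. The contribution is to apply the greedy rule to the network of Busch et al., where one argument supplies the flow, the cut, their equality and the running time.

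Section 2 defines the statistic. Section 3 states the results and describes the sweep. Section 4 covers the one-sample test and large trees, Section 5 compares the proofs and Section 6 gives the resulting procedure. The proofs are in Appendices A.1 and A.2.

**2. The tree distance and the two-sample test.** Let $V$ be the finite or countable set of nodes of a tree with root $\lambda$. For context trees, $V$ consists of words over an alphabet, and the father of a word is obtained by deleting its first letter. The *branch* $V_v$ consists of $v$ and all its descendants.

Let $\mathcal Y$ be the set of all subsets of $V$, called *configurations* and identified with their indicator functions. An *orphan* of $y\in\mathcal Y$ is a node of $y\setminus\{\lambda\}$ whose father is not in $y$, and $\mathcal P(y)$ is the number of orphans. The space of *trees* is $\mathcal T:=\{y\in\mathcal Y:\mathcal P(y)=0\}$. It contains the empty set. For a summable function $g$ on $V$ we write
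$$g[y]:=\sum_{v\in y}g(v),\qquad g^+:=\max\{g,0\},\qquad g^-:=\max\{-g,0\}.$$

Fix $\phi:V\to[0,\infty)$ with $\Phi:=\phi[V]<\infty$ and put
$$d(t,t'):=\sum_{v\in V}\phi(v)(t(v)-t'(v))^2 .$$
For a sample $\mathbf t=(t_1,\dots,t_n)$ of trees, let $\bar d(t,\mathbf t):=\frac1n\sum_i d(t,t_i)$ and $\bar t(v):=\frac1n\sum_i t_i(v)$. Given a second sample $\mathbf t'=(t'_1,\dots,t'_m)$, the BFFS statistic is
$$W:=\sup_{t\in\mathcal T}|\bar d(t,\mathbf t)-\bar d(t,\mathbf t')|. \tag{1}$$

Set $\Delta(v):=\phi(v)(\bar t(v)-\overline{t'}(v))$, so that $|\Delta|\le\phi$. Since $(a-x)^2=a+x(1-2a)$ for $a,x\in\{0,1\}$, we have
$$\bar d(t,\mathbf t)-\bar d(t,\mathbf t')=\Delta[V]-2\Delta[t], \tag{2}$$
and hence
$$W=\max_{g=\pm\Delta}\Big(g[V]-2\inf_{t\in\mathcal T}g[t]\Big). \tag{3}$$

**3. Graph computation of $W$.** From now on $g$ stands for either $\Delta$ or $-\Delta$, and $\beta>\Phi$ is fixed. The *Hamiltonian* associated with $g$ is
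$$\mathcal H_g(y):=g[y]+\beta\mathcal P(y),\qquad y\in\mathcal Y .$$
The pair $\mathcal H_\Delta,\mathcal H_{-\Delta}$ is the pair $\pm\mathcal L+\beta\mathcal P$ of Busch et al. (2009). The following statement contains their Proposition 4.1 and Lemma A.4.

PROPOSITION 3.1. *The minimizers of $\mathcal H_g$ on $\mathcal Y$ are exactly the minimizers of $g[\,\cdot\,]$ on $\mathcal T$. Moreover,*
$$\arg\max_{t\in\mathcal T}|\bar d(t,\mathbf t)-\bar d(t,\mathbf t')|\ \subset\ \arg\min_{\mathcal Y}\mathcal H_{\Delta}\ \cup\ \arg\min_{\mathcal Y}\mathcal H_{-\Delta}. \tag{4}$$

Add to $V$ a source $s$ and a sink $b$. The network of $g$ has three kinds of oriented edges:

- a *source edge* $(s,v)$ of capacity $g^+(v)$, for each $v\in V$;
- a *sink edge* $(v,b)$ of capacity $g^-(v)$, for each $v\in V$;
- an edge of capacity $\beta$ from each node to each of its sons.

The *cut* defined by $y\in\mathcal Y$ is the set of edges from $(V\setminus y)\cup\{s\}$ to $y\cup\{b\}$. Let $c(y)$ be its total capacity. The next statement is Proposition 4.2 of Busch et al. (2009), with the constant identified. (Their formulas (15) and (A.18) give $\mathcal L$ opposite signs. This is harmless, since both signs are needed.)

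PROPOSITION 3.2. *For every $y\in\mathcal Y$,*
$$c(y)=g^+[y]+g^-[V\setminus y]+\beta\mathcal P(y)=g^-[V]+\mathcal H_g(y). \tag{5}$$

Both propositions are proved in Appendix A.1. For the computation we take $V$ finite, as Busch et al. do. A *flow* gives each edge a number between zero and its capacity, so that inflow equals outflow at every node of $V$. Its *value* is the amount entering $b$. An edge is *full* when its flow equals its capacity; in particular, an edge of capacity zero is always full.

*The sweep.* Start from the zero flow and visit every node once, sons before fathers. During the visit to $v$, repeat the following *push* as long as possible:

> If $(s,v)$ is not full and some sink edge $(u,b)$ with $u\in V_v$ is not full, send along the path $s\to v\to\cdots\to u\to b$ the smaller of the unused capacities of these two edges.

Call $v$ *saturated* if all sink edges of $V_v$ are full at the end of the visit to $v$. Define
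$$Z:=\bigcup_{v\text{ saturated}}V_v,\qquad t_g:=V\setminus Z. \tag{6}$$

THEOREM 3.3. *The sweep makes at most $|V|$ pushes and takes $O(|V|^2)$ operations. It produces a maximum flow. The set $t_g$ is a tree and defines a minimum cut, and the value $F_g$ of the flow satisfies*
$$F_g=c(t_g)=g^-[V]+\min_{t\in\mathcal T}g[t]. \tag{7}$$
*Consequently,*
$$W=\sum_{v\in V}|\Delta(v)|-2\min\{F_\Delta,F_{-\Delta}\}, \tag{8}$$
*and the supremum (1) is attained at $t_\Delta$ or at $t_{-\Delta}$.*

Here operations are arithmetic operations, comparisons and steps along edges. Propositions 3.1 and 3.2 and Theorem 3.3 together give the whole theorem of Busch et al.

To find $W$ one need not store the flow. It suffices to know how much sink capacity remains in each branch. Define, from the leaves to the root,
$$h_g(v):=\Big(\sum_{u\text{ son of }v}h_g(u)-g(v)\Big)^+ . \tag{9}$$

COROLLARY 3.4. *The tree $t_g$ consists of the nodes $v$ such that $h_g$ is positive at $v$ and at all its ancestors. Furthermore, $F_g=g^-[V]-h_g(\lambda)$ and*
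$$W=\max_{g=\pm\Delta}\big(g[V]+2h_g(\lambda)\big). \tag{10}$$
*Thus $W$ and a tree attaining it are computed from $\Delta$ in $O(|V|)$ operations.*

The theorem and the corollary are proved in Appendix A.2.

**4. Generalizations.**

*The one-sample test.* To compare $\mathbf t$ with a given law $\pi'$, replace $\bar d(t,\mathbf t')$ by the expected distance from $t$ to a tree with law $\pi'$. Replace also $\overline{t'}(v)$ by the probability that this tree contains $v$. Identity (2) and the bound $|\Delta|\le\phi$ remain true. The proofs use nothing else about the data, so all the results hold for this statistic as well.

*Large and infinite trees.* No bound on the number of sons is required. Let $U\subset V$ be a finite nonempty tree, and let $W_U$ be the statistic obtained by intersecting all trees with $U$. The map $t\mapsto t\cap U$ sends $\mathcal T$ onto the set of trees contained in $U$, so (2) gives
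$$|W-W_U|\le\sum_{v\notin U}|\Delta(v)|\le\phi[V\setminus U].$$
This controls the error made by truncating an infinite $V$. If the observed trees are finite, take for $U$ their union together with $\lambda$. Then $\Delta$ vanishes outside $U$ and $W=W_U$. Only the observed nodes have to be visited, however large $V$ is.

**5. Final remarks.** A general max-flow algorithm must be able to cancel flow that it has already sent. This is the reason for residual graphs, and for the analysis of shortest augmenting paths that yields a polynomial bound. In the sweep, flow only increases, and the bound follows by counting the edges that become full. The only fact about flows that we use is that the value of a flow cannot exceed the capacity of a cut, and we verify it in the proof.

The classical route through dynamic programming leads to (9) and to the optimal value. A duality argument is then still needed to identify that value with a maximum flow. Here the order is reversed. Theorem 3.3 is proved with no recursion and no duality theorem, and (9) records what the sweep leaves unused.

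The value of the statistic is unchanged, so the data analysis of Busch et al. (2009) and their results on the power of the test are unaffected.

**6. Computing notes.** Compute $\Delta$, evaluate (9) for both signs, and apply (10). In a permutation test the tree $U$ of Section 4 and the order of the visits are the same for every replicate.

For a small example, let $\lambda$ have two sons $1$ and $2$, and take $\phi\equiv1$, $\mathbf t=(\{\lambda\},\{\lambda,2\})$ and $\mathbf t'=(\varnothing,\{\lambda,1\})$. On the nodes $(\lambda,1,2)$ we get
$$\Delta=(\tfrac12,-\tfrac12,\tfrac12),\qquad h_\Delta=(0,\tfrac12,0),\qquad h_{-\Delta}=(1,0,\tfrac12).$$
Thus $W=\max\{\frac12,\frac32\}=\frac32$, attained at $t_{-\Delta}=\{\lambda,2\}$. The mean distances from this tree to the two samples are indeed $\frac12$ and $2$.

## APPENDIX

**A.1. From trees to cuts.**

PROOF OF PROPOSITION 3.1. If $y$ is not a tree, then
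$$\mathcal H_g(y)\ge\beta-\Phi>0=\mathcal H_g(\varnothing).$$
So only trees compete for the minimum, and on trees $\mathcal H_g=g[\,\cdot\,]$. By (2), a tree attaining $W$ maximizes $g[V]-2g[\,\cdot\,]$ on $\mathcal T$ for one of the two signs. It therefore minimizes $g[\,\cdot\,]$, which gives (4). $\square$

PROOF OF PROPOSITION 3.2. The cut consists of the source edges into $y$, the sink edges out of $V\setminus y$, and one edge of capacity $\beta$ for each orphan of $y$. This is the first equality. The second follows from $g^+-g^-=g$. $\square$

**A.2. The sweep is optimal.**

PROOF OF THEOREM 3.3. *The sweep produces a flow.* Each push fills a source or sink edge of positive capacity, and each node has at most one such edge. Hence there are at most $|V|$ pushes. Each push, and each check that a visit is over, takes $O(|V|)$ operations. The total amount sent is at most $g^+[V]\le\Phi<\beta$, so no edge from a father to a son is overloaded.

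*Its value is $c(t_g)$.* Since $Z$ is a union of branches, $t_g$ is a tree. We divide the pushes according to the node being visited.

A node $v\in t_g$ is not saturated, so its visit ends with $(s,v)$ full. The visits to $t_g$ therefore send $g^+[t_g]$ in total. None of this reaches $Z$. Indeed, if a saturated branch $V_z$ meets $V_v$, then $z$ is a proper descendant of $v$, because $v\notin V_z$. So all sink edges of $V_z$ were full before $v$ was visited.

The visits to $Z$ send flow only to sink edges of $Z$. These edges are all full at the end, and we have just seen that no other visit uses them. The visits to $Z$ therefore send $g^-[Z]$ in total. By (5),
$$F_g=g^+[t_g]+g^-[Z]=c(t_g).$$

*Both are optimal.* Take any flow and any $y\in\mathcal Y$. Whatever reaches $b$ either uses a sink edge of $V\setminus y$ or leaves from $y$. By conservation, the latter amount is at most the flow entering $y$ from outside. Both kinds of edges belong to the cut, so the value of the flow is at most $c(y)$. Since our flow has value $c(t_g)$, it is a maximum flow and $t_g$ defines a minimum cut.

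By (5), the tree $t_g$ then minimizes $g[\,\cdot\,]$ on $\mathcal T$, which proves (7). Substituting (7) in (3) and using $g+2g^-=|\Delta|$ gives (8). For the sign that achieves the maximum in (3), the tree $t_g$ attains $W$ by (2). $\square$

PROOF OF COROLLARY 3.4. Let $r(v)$ be the total unused capacity of the sink edges of $V_v$ at the end of the visit to $v$. The sink edge of a node is used only during visits to that node and to its ancestors. So when the visit to $v$ begins, the unused sink capacity in $V_v$ is
$$g^-(v)+\sum_{u\text{ son of }v}r(u).$$
The visit lowers this amount by $g^+(v)$, or to zero if less than $g^+(v)$ is available. Hence $r$ satisfies (9), and $r=h_g$.

A node $v$ is thus saturated exactly when $h_g(v)=0$, which with (6) gives the description of $t_g$. The root is visited last, so $F_g=g^-[V]-h_g(\lambda)$. Now (7) and (3) give (10). One pass from the leaves computes $h_g$, and one pass from the root computes $t_g$. $\square$
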